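# A Single Noisy Spiking Neuron can Replace Quadratically Many Sigmoidal Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We exhibit a function of $n$ analog inputs that one noisy spiking neuron computes in temporal coding, and for which sigmoidal neural nets need at least $n^2/16-2$ hidden units. This raises the linear lower bound of Maass to a quadratic one for the same nets: depth and weights are unrestricted, no separation of the outputs is required, and all common activation functions may be mixed with Heaviside gates. For standard gates the optimal size is $n^2/8+O(n)$. We also show that element distinctness, the function behind the linear bound, cannot give a quadratic bound for these nets, but does so under mild restrictions on them.

## 1 Introduction and Definitions

We use the model of [Maass, 1997a] for a single neuron $v$ whose $n$ synapses transmit one spike each. A spike contributes to the *potential* $P(t)$ of $v$ a copy of the *response function* of its synapse, shifted by a *delay* and multiplied by a nonnegative *weight*. Response functions are nonnegative (EPSP) or nonpositive (IPSP). They are *stereotyped* if they all agree up to sign. Until $v$ fires, its threshold has a resting value $\Theta$. Without noise, $v$ fires when $P(t)$ reaches $\Theta$. Its output is 1 if it fires and 0 otherwise.

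For a *noisy* neuron, potential and threshold suffer arbitrary bounded perturbations, and their difference governs only the probability of firing. Like [Maass, 1997a], we use two properties of this model on a fixed bounded time interval, as $C\to\infty$:

- If $P-\Theta\le -C$ throughout, the probability of firing tends to 0.
- If $P-\Theta\ge C$ on a subinterval of fixed positive length, it tends to 1.

A *sigmoidal neural net* with input $s\in\mathbf R^n$ has gates $1,\dots,k$. Gate $l$ computes

$$h_l=\langle w_l,s\rangle+\theta_l+\sum_{r<l}v_{lr}\,o_r,\qquad o_l=\sigma_l(h_l),$$

with arbitrary real weights and an activation function $\sigma_l$. Gates $1,\dots,k-1$ are the *hidden units*. The output gate $k$ applies the Heaviside function $H$, where $H(h)=1$ for $h\ge0$ and $H(h)=0$ otherwise. Our lower bounds hold equally with $H(0)=0$. Thus they cover any monotone output gate whose value is compared with a threshold.

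A finite set $\mathcal A$ of activation functions is *tame* if each member is real analytic outside a finite set of *breakpoints*, and all members are definable in one o-minimal expansion of $(\mathbf R,+,\cdot,\exp)$. By [Wilkie, 1999] this admits the logistic function $\sigma(h)=1/(1+e^{-h})$, tanh, arctan, the error function, and all piecewise polynomial functions with finitely many pieces. The *standard* activation functions are $\sigma$, $H$, $\max(0,h)$ and $\pi(h)=\min(1,\max(0,h))$.

Theorem 4.1 of [Maass, 1997a] states that the element distinctness function, which one noisy spiking neuron computes, requires $\frac{n-4}{2}-1$ hidden units on a sigmoidal neural net. Its proof uses a theorem of [Sontag, 1997] that rests on a tameness hypothesis of the same kind. In Sections 2 and 3 we obtain a quadratic separation with a different function. In Section 4 we return to element distinctness.

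## 2 Peak Detection by a Single Noisy Spiking Neuron

For $n\ge4$ put

$$b:=\lfloor n/4\rfloor,\qquad a:=n-2b,\qquad c:=1/(3b).$$

Then $(n^2-9)/8\le ab\le n^2/8$. We consider two profiles for the decay of postsynaptic potentials:

- **(E)** $\varphi_i(t)=e^{-\lambda_it}$ with $\lambda_i=2^{-i/a}$, for $i=1,\dots,a$;
- **(G)** $\varphi_i(t)=e^{-t^2}$ for all $i$.

Profile (E) is exponential decay with time constants that differ by less than a factor 2. Profile (G) leads to stereotyped response functions.

Write an input $s\in[0,1]^n$ as $(x_1,\dots,x_a,y_1,\dots,y_b,z_1,\dots,z_b)$, and set

$$t_{ij}:=c\,(3j+x_i-y_j),\qquad g_j:=\frac1a\sum_{i=1}^a\varphi_i(t_{ij}),\qquad E_j:=g_j+2\sum_{l\le j}(1+z_l-y_l)-2 .$$

For a *gap* $\gamma\in[0,1)$ the *peak detection function* is

$$PD_{n,\gamma}(s)=\begin{cases}1,&\text{if }E_j>\gamma\text{ for some }j\le b\\ 0,&\text{if }E_j<-\gamma\text{ for all }j\le b\\ \text{arbitrary},&\text{else.}\end{cases}$$

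Let $\varepsilon_i(t)$ equal $t$ on $[0,1]$, $1$ on $[1,2]$, and $\varphi_i(t-2)$ on $[2,4]$. Let it fall linearly to 0 on $[4,5]$ and vanish outside $[0,5]$. It is 1-Lipschitz, takes values in $[0,1]$, and is nonincreasing for $t\ge1$.

**Theorem 2.1** *For either profile and every $\gamma\in(0,1)$, a single noisy spiking neuron with $n$ synapses and response functions $\pm\varepsilon_i$ computes $PD_{n,\gamma}$ with arbitrarily high reliability, when each input $s_i$ is encoded by a spike at time $T-c\,s_i$. Without noise it computes $PD_{n,0}$.*

**Proof:** Shift the time axis so that $T=-2$. Let $\Lambda>0$ and $\Theta=2\Lambda$, and choose the synapses as follows.

| input | response | weight | delay | onset |
|---|---|---|---|---|
| $x_i$ | $\varepsilon_i$ | $\Lambda/a$ | $0$ | $-2-cx_i$ |
| $z_j$ | $\varepsilon_1$ | $2\Lambda/c$ | $2+c(3j-1)$ | $\alpha_j:=c(3j-1-z_j)$ |
| $y_j$ | $-\varepsilon_1$ | $2\Lambda/c$ | $2+3jc$ | $\beta_j:=c(3j-y_j)$ |

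Then $0<\alpha_1\le\beta_1<\alpha_2\le\dots\le\beta_b\le1$ and

$$\frac{P(t)}{\Lambda}=\frac1a\sum_i\varepsilon_i(t+2+cx_i)+\frac2c\sum_l\big[\varepsilon_1(t-\alpha_l)-\varepsilon_1(t-\beta_l)\big].$$

At $t=\beta_j$ the first term is $g_j$. The $l$-th bracket is $\beta_l-\alpha_l=c(1+z_l-y_l)$ for $l\le j$, and 0 for $l>j$. Hence $P(\beta_j)-\Theta=\Lambda E_j$.

Before time $\alpha_1$ we have $P\le\Lambda$. On $[\alpha_j,\beta_j]$ the potential rises, since $2/c>1$. On $[\beta_j,\alpha_{j+1}]$, with $\alpha_{b+1}:=\infty$, the first term does not increase, and the $l$-th bracket for $l\le j$ is at most $\beta_l-\alpha_l$. So $P(t)\le P(\beta_j)$ there.

If all $E_j<-\gamma$, it follows that $P-\Theta<-\gamma\Lambda$ at all times. If some $E_j>\gamma$, then $P(\beta_j)-\Theta>\gamma\Lambda$. This settles the noise-free case. The Lipschitz constant of $P/\Lambda$ is bounded in terms of $n$. So for $\gamma>0$ the second case gives $P-\Theta\ge\gamma\Lambda/2$ on an interval whose length depends only on $n$ and $\gamma$. Now let $\Lambda\to\infty$. ∎

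## 3 Sigmoidal Neural Nets need Quadratically Many Hidden Units

For sigmoidal nets of unrestricted depth and weights, the recent account in [Li et al., 2026] lists the linear bound of Maass, a linear bound for approximating the maximum, and Koiran's $\Omega(n^{1/4})$ for Boolean inputs. Their own bound $n^{3/2}/(\log n)^{O(1)}$ is for Boolean inputs, depth three, polynomial weights and separated outputs. The method of [Ben-Or, 1983] gives bounds of order $n\log n$, but requires algebraic gates.

**Theorem 3.1** *Fix a tame set $\mathcal A$, an integer $n\ge4$, and either profile. There is $\gamma_0>0$ such that the following hold for all $\gamma\in[0,\gamma_0]$.*

*(a) Any net with activation functions from $\mathcal A$ that computes $PD_{n,\gamma}$ has at least $(ab-1)/2\ge n^2/16-2$ hidden units.*

*(b) If $\mathcal A$ consists of standard activation functions, the net has at least $ab-1\ge n^2/8-3$ hidden units.*

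*(c) In (b), for profile (E) and all sufficiently large $n$, one can take $\gamma_0=2^{-2^{n^5}}$.*

The complete proof is in the Appendix. Its plan is as follows. The inputs on which $v$ stays silent form a region with a *corner*, where all $b$ peaks touch the threshold at once. The slopes of this corner are $ab$ algebraically independent functions. A net that computes $PD_{n,\gamma}$ need not compute any $E_j$. However, we can locate the corner by minimizing a barrier function that is built from the gates of the net. The slopes of the minimizer are rational functions of only two numbers per gate, so for a small net they satisfy a polynomial relation. Tameness transfers this relation to the corner itself, with an error that does not depend on the weights of the net.

Several ingredients are classical. Lower bounds from transcendence degree go back to Motzkin and Belaga (see [Bürgisser et al., 1997]). The elimination of unknown gate functions by differentiation goes back to Hilbert and [Ostrowski, 1920], and second derivatives are used for lower bounds in [Abelson, 1980]. Corners appear in [Rabin, 1972], barrier functions in [Fiacco & McCormick, 1968], and variation estimates for tame families in [Yomdin & Comte, 2004]. To our knowledge their combination is new.

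The bound is asymptotically optimal, however small the gap is.

**Theorem 3.2** *For every $\gamma\in(0,1)$, a net with $ab+b$ logistic hidden units computes $PD_{n,\gamma}$ for profile (E). For profile (G), $3ab+b$ logistic hidden units suffice.*

**Proof:** Uniformly on bounded intervals we have, as $M\to\infty$,

$$e^{M}\sigma(t-M)\to e^t,\qquad \frac{M^2}{\sigma''(1)}\Big(\sigma(1+t/M)+\sigma(1-t/M)-2\sigma(1)\Big)\to t^2. \tag{1}$$

So each $\varphi_i(t_{ij})$ can be approximated arbitrarily well with one gate for (E), and with three gates for (G). This yields affine combinations $\tilde E_j$ of inputs and gate outputs with $|\tilde E_j-E_j|\le\gamma/2$. Add the $b$ gates $\sigma(M'\tilde E_j)$, where $b\,\sigma(-M'\gamma/2)<1/2$. The output gate tests whether their sum is at least $1/2$. ∎

For $n=10\,000$ synapses, [Maass, 1997a] obtains a lower bound of 4997 hidden units. Theorem 3.1 gives $6\,250\,000$. For standard gates, profile (E) and small positive gap, the optimal number lies between $12\,499\,999$ and $12\,502\,500$.

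Neither hypothesis of Theorem 3.1 can simply be dropped. Without tameness, the analytic sigmoid of [Maiorov & Pinkus, 1999] approximates $\max_jE_j$ to any accuracy with $O(n)$ gates.

The gap also has to be small. For (E) we have $g_j=\frac1a\sum_ie^{-\lambda_icx_i}e^{-\lambda_i\beta_j}$. Truncate the Taylor series of the second factor after $O(\log(2/\gamma))$ terms. Then $g_j$ becomes a polynomial in $\beta_j$ whose coefficients are linear in the $a$ numbers $e^{-\lambda_icx_i}$. Since a product is a difference of two squares, Horner's rule and (1) compute $PD_{n,\gamma}$ with $O(n\log(2/\gamma))$ gates.

## 4 The Cost of Element Distinctness Depends on the Gates

The function $ED_n$ of [Maass, 1997a] is defined on $[0,\infty)^n$. It is 1 if two inputs coincide, 0 if any two inputs differ by at least 1, and arbitrary otherwise. For the nets of Theorem 3.1 it is much easier than peak detection.

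**Theorem 4.1** *A net with $O(n\log n)$ logistic and Heaviside gates computes $ED_n$.*

**Proof:** The function $\psi(t)=\sigma(t+1)-\sigma(t)$ is positive and strictly decreasing on $[0,\infty)$. With $\chi=H(t-t')$ we have

$$\psi(\max(t,t'))=\sigma(t+1)-\sigma(t+1-\chi)+\sigma(t'+1)-\sigma(t'+\chi).$$

Replacing $\chi$ by $1-\chi$ gives $\psi(\min(t,t'))$.

Take a sorting network of depth $O(\log n)$ [Ajtai et al., 1983]. After its $r$-th layer, represent the value $t$ on each wire by the iterate $\psi^r(t)$. Since $\psi^r$ is strictly monotone, the formulas above simulate the next layer with $O(n)$ gates. Here max and min change roles for odd $r$, and idle wires just pass through $\psi$. At the end, $n-1$ Heaviside gates test neighbors in the sorted list for equality, and the output gate forms their disjunction. ∎

This net combines discontinuous gates with gates that never saturate exactly. We now show that a quadratic bound holds for two natural classes that lack this combination. Say that a net computes $ED_n$ *with separation* if the infimum of $h_k$ over the inputs with a coincidence exceeds its supremum over the inputs with all distances $\ge1$. Case (i) below includes threshold circuits, for which [Maass, 1997b] proves a bound of order $n\log n$.

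**Theorem 4.2** *Let a net compute $ED_n$ with bounded activation functions that have limits at $\pm\infty$. It has at least $\binom n2-1$ hidden units in each of the following cases:*

*(i) every activation function is eventually constant in both directions, like $\pi$ and $H$;*

*(ii) the activation functions of the hidden units are continuous, and the net computes $ED_n$ with separation.*

*Conversely, $\binom n2+2n$ logistic hidden units suffice to compute $ED_n$ with separation.*

**Proof:** Let $e_1,\dots,e_n$ be the unit vectors. It suffices to show that for each $i<j$ some $w_l$ is a nonzero multiple of $e_i-e_j$. Suppose this fails for a pair $i<j$. Choose $d\in(0,\infty)^n$ with $d_i=d_j$, with no other equal coordinates, and with $\langle w_l,d\rangle\ne0$ whenever $w_l\ne0$. For large $t$ we have $ED_n(td)=1$ and $ED_n(td+e_i)=0$.

If $w_l\neq0$, then $h_l$ tends to the same infinite limit along both rays. If $w_l=0$, then $h_l$ depends only on earlier gates. In case (i), induction shows that every gate has the same output at $td$ and $td+e_i$ for large $t$. In case (ii), induction shows that every $h_l$ has the same limit in $[-\infty,\infty]$ along both rays. For $l=k$ both conclusions are contradictions.

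For the upper bound put $p_{ij}=\sigma(M(s_i-s_j))$ and $r_i=\sum_{j\ne i}p_{ij}$. This takes $\binom n2$ gates, because $p_{ji}=1-p_{ij}$. Consider a tournament with independent games in which $i$ beats $j$ with probability $p_{ij}$. The score $R_i$ of $i$ has mean $r_i$. Since $\sum_i\binom{R_i}2$ counts the transitive triples,

$$\sum_iR_i^2\le 2\binom n3+\binom n2=\sum_{l<n}l^2=:S .$$

Taking expectations and subtracting the variances gives $\sum_ir_i^2\le S-2\sum_{i<j}p_{ij}p_{ji}$. This is at most $S-1/2$ if two inputs coincide. If all distances are at least 1, then $(r_i)$ tends uniformly to a permutation of $(0,\dots,n-1)$ as $M\to\infty$, so $\sum_ir_i^2\ge S-1/8$ for large $M$. By (1), $2n$ further gates approximate $\sum_ir_i^2$ within $1/8$. ∎

## 5 Conclusions

One noisy spiking neuron can do the work of $\Theta(n^2)$ sigmoidal gates. It evaluates the same $a$ postsynaptic potentials at $b$ different moments, and a sigmoidal net has to pay for a constant fraction of all pairs of a synapse and a moment.

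Theorem 3.1 uses a fixed time window but a very small gap. Hence the noisy neuron needs very large weights, and the result concerns the mathematical model rather than biological precision. Theorem 4.2 keeps the function and the neuron of [Maass, 1997a] unchanged, but restricts the nets and uses inputs of unbounded range. It remains open whether a singly exponential gap suffices in Theorem 3.1.

## Appendix

**Proof of Theorem 3.1:** "Definable" refers to the o-minimal structure of $\mathcal A$. We use three standard facts [van den Dries, 1998, Chapters 3, 4 and 7].

- **(O1)** The boundary of a definable subset of $\mathbf R^n$ has measure zero.
- **(O2)** A definable map on a set $S\subseteq\mathbf R^n$ is $C^1$ on an open set $S'\subseteq S$ such that $S\setminus S'$ has measure zero.
- **(O3)** In a definable family of sets, the discrete members are finite and have uniformly bounded cardinality.

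Put $m:=ab$ and $\rho:=c^2/30$. Let $\mathcal N$ be a net with $k$ gates that computes $PD_{n,\gamma}$, where $0<\gamma<\rho^2/(3b)$. Assume that

$$2k-1<m,\qquad\text{or that the gates are standard and } k<m. \tag{2}$$

We show that $\gamma$ is bounded below by a positive number that depends only on $\mathcal A$ and $n$. This proves (a) and (b), since a net that is correct for one gap is correct for every larger gap.

**Step 1: The corner.** Let $u=(x,y)$ and $\zeta_j:=2\sum_{l\le j}(1+z_l-y_l)-2$, so that $E_j=\zeta_j+g_j(u)$. The map $(u,z)\mapsto(u,\zeta)$ is affine and invertible. With $g_0:=2$, all $E_j$ vanish exactly when

$$z_j=y_j-1+(g_{j-1}-g_j)/2\qquad(j=1,\dots,b). \tag{3}$$

All $t_{ij}$ lie in $[2c,4/3]$, where $-1\le\varphi_i'\le-c/3$ for both profiles. Also $t_{ij}-t_{i,j-1}\ge2c$ for $j\ge2$, and $0\le g_1\le1$. Hence $(g_{j-1}-g_j)/2\in[10\rho,1]$ for all $j$.

Let $u^0$ have coordinates $x_i=1/2$ and $y_j=1-5\rho$. For $\|u-u^0\|_\infty<\rho$, the values (3) lie in $(4\rho,1-4\rho)$. Changing $\zeta$ by at most $3\rho$ in the maximum norm changes $z$ by at most $3\rho$, so the input stays in $[0,1]^n$.

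From now on we use the coordinates $(u,\zeta)$, translated so that $(u^0,-g(u^0))$ is the origin. This changes only the weights of $\mathcal N$. The corner becomes the graph $\zeta=f(u)$ of $f(u):=g(u^0)-g(u^0+u)$, which is 1-Lipschitz for the maximum norms. Put

$$U=(-\rho,\rho)^{a+b},\qquad Z=[-2\rho,2\rho]^b,\qquad \Xi=(2\rho,4\rho)^b .$$

For $u\in U$ we have $\|f(u)\|_\infty<\rho$, and all points of $U\times Z$ are legitimate inputs. Thus on $U\times Z$,

$$\mathcal N\text{ outputs }\begin{cases}1,&\text{if }\zeta_j>f_j(u)+\gamma\text{ for some }j\\0,&\text{if }\zeta_j<f_j(u)-\gamma\text{ for all }j.\end{cases} \tag{4}$$

The $b\times a$ matrix $J(u):=\partial f/\partial x$ has entries $J_{ji}=-\frac ca\varphi_i'(t_{ij})$, of absolute value at most $1/3$.

**Step 2: A barrier function.** Let $T_l$ be the set of breakpoints of gate $l$. It is empty for $\sigma$, equal to $\{0,1\}$ for $\pi$, and equal to $\{0\}$ for the other standard gates. At a given input, call gate $l$ *pinned* if $h_l\in T_l$, and *free* otherwise. The *state* of $\mathcal N$ records the value $h_l$ for each pinned gate, and the component of $\mathbf R\setminus T_l$ containing $h_l$ for each free gate. There are finitely many states, and the state determines the output. By (O1), the state is locally constant almost everywhere.

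Let $\Omega$ be the open set of inputs where the state is locally constant and the output is 0. Define

$$B:=\sum_{l\text{ free}}R_l(h_l)\ \text{ on }\Omega,\qquad\text{where}\quad R_l(h):=\sum_{t\in T_l}(h-t)^{-2},$$

and $B:=+\infty$ outside $\Omega$. Then $B\ge0$, and $B$ is analytic on $\Omega$.

We claim that $B$ is lower semicontinuous. Let $s_\nu\to s$ with $B(s_\nu)\le A$, where $0<A<\infty$. We may assume that all $s_\nu$ have the same state $\tau$. Form $\mathcal N_\tau$ by replacing the output of every gate that is pinned in $\tau$ by its constant value in that state. Let $O$ be the set of inputs at which every free gate of $\mathcal N_\tau$ has its $h_l$ in the interval prescribed by $\tau$. By induction over the gates, $O$ is open and all $h_l$ of $\mathcal N_\tau$ are analytic on $O$.

At the points $s_\nu$ the two nets agree, and each free $h_l$ has distance at least $A^{-1/2}$ from $T_l$. Induction over the gates of $\mathcal N_\tau$ therefore gives $h_l(s_\nu)\to h_l(s)$ and $s\in O$. Choose an open ball $V\subseteq O$ around $s$. It contains some $s_\nu$. For a pinned gate, $h_l$ equals its breakpoint near $s_\nu$, and hence on all of $V$ by analyticity. So $\mathcal N$ agrees with $\mathcal N_\tau$ on $V$ and has state $\tau$ there. Thus $s\in\Omega$, and $B(s)\le A$ by continuity. This proves the claim.

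**Step 3: Locating the corner.** For $\mu>0$ let $U'$ be the set of $u\in U$ for which some $\zeta^0$ satisfies

$$\|\zeta^0-f(u)\|_\infty\le2\gamma\qquad\text{and}\qquad\mu B(u,\zeta^0)\le\gamma .$$

Such a $\zeta^0$ lies in $Z$. By (4) and Fubini's theorem, for almost every $u$ the function $B(u,\cdot)$ is finite somewhere in the box $\prod_j(f_j(u)-2\gamma,\,f_j(u)-\gamma)$. So we can fix $\mu$ so small that $U'$ has relative measure at least $1-\gamma$ in $U$.

For $(u,\xi)\in U'\times\Xi$ consider

$$\Phi(\zeta)=\mu B(u,\zeta)+\tfrac12\|\zeta-\xi\|_2^2\qquad(\zeta\in Z).$$

By Step 2 its minimizers form a nonempty compact set, and its minimum is finite. Let $\zeta^*(u,\xi)$ be the lexicographically least minimizer. Put $\eta:=\zeta^*-f(u)$ and $d:=\xi-f(u)$, so that $\rho<d_j<5\rho$. Comparison with $\zeta^0$ gives

$$\tfrac12\|d\|_2^2-\langle d,\eta\rangle\le\Phi(\zeta^*)\le\Phi(\zeta^0)\le\gamma+\tfrac12\|d\|_2^2+10b\rho\gamma+2b\gamma^2 .$$

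Hence $-\langle d,\eta\rangle\le2b\gamma$. The output at $(u,\zeta^*)$ is 0, so (4) gives $\eta_j\le\gamma$ for all $j$. It follows that $-d_j\eta_j\le2b\gamma+5b\rho\gamma\le3b\gamma$, and therefore

$$\|\eta\|_\infty\le\delta:=3b\gamma/\rho<\rho. \tag{5}$$

In particular $\zeta^*$ is an interior point of $Z$. Since $(u,\zeta^*)\in\Omega$, we obtain

$$\mu\nabla_\zeta B(u,\zeta^*)+\zeta^*=\xi. \tag{6}$$

Let $W$ be the set of interior points of $U'\times\Xi$ near which $\zeta^*$ is $C^1$. The map $\zeta^*$ is definable, so by (O2) the set $W$ has relative measure at least $1-\gamma$ in $U\times\Xi$. On $W$, differentiating (6) in $\xi$ shows that $I+\mu B_{\zeta\zeta}$ is invertible. Differentiating in $x$ then gives

$$J^*:=\partial\zeta^*/\partial x=-(I+\mu B_{\zeta\zeta})^{-1}\,\mu B_{\zeta x}. \tag{7}$$

Here $B_{\zeta\zeta}$ and $B_{\zeta x}$ are blocks of the Hessian of $B$ at $(u,\zeta^*)$.

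**Step 4: A polynomial relation for $J^*$.** At a point of $\Omega$ put $p_l=\sigma_l'(h_l)$ and $p_l'=\sigma_l''(h_l)$ for free gates, and $p_l=p_l'=0$ for pinned gates. With $G_l:=\nabla h_l$, the chain rule gives

$$\begin{aligned}G_l&=w_l+\sum_{r<l}v_{lr}\,p_rG_r,\\ \nabla^2h_l&=\sum_{r<l}v_{lr}\big(p_r'\,G_rG_r^{\mathsf T}+p_r\nabla^2h_r\big),\\ \nabla^2B&=\sum_{l\text{ free}}\big(R_l''(h_l)\,G_lG_l^{\mathsf T}+R_l'(h_l)\nabla^2h_l\big).\end{aligned} \tag{8}$$

Thus $G_l$ is a polynomial of degree less than $k$ in $p_1,\dots,p_{k-1}$, and

$$\mu\nabla^2B=\sum_{l=1}^kq_l\,G_lG_l^{\mathsf T}$$

for some real numbers $q_1,\dots,q_k$. By (7) and Cramer's rule, the $m$ entries of $J^*$ have the form $N_1/N_0,\dots,N_m/N_0$. The $N_i$ are polynomials of degree $O(kb)$ in the $2k-1$ numbers $p_1,\dots,p_{k-1},q_1,\dots,q_k$. Their coefficients depend only on $\mathcal N$, and $N_0\neq0$ at the points in question.

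For standard gates, $k$ numbers suffice once the state is fixed. For a logistic gate we have $R_l=0$, $p_l=o_l(1-o_l)$ and $p_l'=p_l(1-2o_l)$, so we use the number $o_l$. For any other standard gate, $p_l$ is constant and $p_l'=0$, so we use the number $h_l$. By (8), the entries of $\mu\nabla^2B$ are rational functions of these $k$ numbers, with numerators and a common denominator of degree $O(k)$. So for each of the at most $5^k$ states we again get a representation $N_i/N_0$ of degree $O(kb)$, with coefficients depending on $\mathcal N$ and $\mu$.

By (2), in both cases the $N_i$ have fewer than $m$ variables. Let $\Delta\ge1$ bound their degrees, and put $L:=(2m\Delta)^m$. The $L^m$ polynomials

$$N_0^{\,mL-\nu_1-\dots-\nu_m}N_1^{\nu_1}\cdots N_m^{\nu_m}\qquad(0\le\nu_i<L)$$

lie in a space of dimension at most $(2mL\Delta)^{m-1}<L^m$. So they are linearly dependent. This gives a nonzero polynomial of degree at most $mL$ that vanishes at $(N_1/N_0,\dots,N_m/N_0)$ wherever $N_0\ne0$. In the standard case we multiply these polynomials over all states. Since $k<m\le n^2$, we obtain a polynomial $Q\ne0$ with

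$$Q(J^*)=0\ \text{ on }W,\qquad \deg Q\le D=2^{O(n^2\log n)}, \tag{9}$$

where $D$ depends only on $n$. We normalize $Q$ so that the absolute values of its coefficients sum to 1.

**Step 5: Passing from $J^*$ to $J$.** Fix $i$, $j$, a line $\ell$ parallel to the $x_i$-axis, and a real number $t$. The points of $W\cap\ell$ where $\eta_j=t$ and $\partial\eta_j/\partial x_i\ne0$ form a discrete set. The objects $\Omega$, $B$, $U'$, $\zeta^*$ and $W$ are given by first-order formulas in which $\mu$, $\gamma$ and the weights are parameters. There are finitely many choices of $k<m$ and of activation functions from $\mathcal A$. By (O3), the discrete set therefore has at most $K$ points, where $K$ depends only on $\mathcal A$ and $n$.

We have $\partial\eta_j/\partial x_i=J^*_{ji}-J_{ji}$. Changing variables on the intervals where this derivative is nonzero, and using (5), we get

$$\int_{W\cap\ell}|J^*_{ji}-J_{ji}|\,dx_i\le2\delta K. \tag{10}$$

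On $[-1,1]^m$ we have $|Q|\le1$, and the partial derivatives of $Q$ are bounded by $D$. Hence on $W$

$$|Q(J)|\le2D\sum_{i,j}|J^*_{ji}-J_{ji}| .$$

Indeed, this is trivial if the sum exceeds $1/2$. Otherwise $J^*\in[-1,1]^m$, and it follows from (9) and the mean value theorem.

We average over the cube $U\times\Xi$, whose sides have length $2\rho$. Using (10) on $W$ and $|Q(J)|\le1$ outside $W$, we find

$$\frac1{\mathrm{vol}(U)}\int_U|Q(J(u))|\,du\le\gamma+\frac{2Dm\delta K}{\rho}=C\gamma,\qquad C:=1+\frac{6mbDK}{\rho^2}. \tag{11}$$

**Step 6: Algebraic independence.** A monomial $\prod_{i,j}J_{ji}^{\nu_{ij}}$ is a nonzero polynomial in $u$ times $e^{-F_\nu(u)}$, where

$$F_\nu=\sum_{i,j}\nu_{ij}\lambda_it_{ij}\ \text{ for (E)},\qquad F_\nu=\sum_{i,j}\nu_{ij}t_{ij}^2\ \text{ for (G)}.$$

For (E), the coefficient of $y_j$ in $F_\nu$ is $-c\sum_i\nu_{ij}\lambda_i$. The $\lambda_i$ are linearly independent over $\mathbf Q$, because $X^a-2$ is irreducible. For (G), the coefficient of $x_iy_j$ is $-2c^2\nu_{ij}$. In both cases $F_\nu-F_{\nu'}$ is nonconstant for $\nu\ne\nu'$.

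The function $Q(J(u))$ extends analytically to $\mathbf R^{a+b}$. Along a generic ray one of its terms dominates all the others at infinity. So it does not vanish identically on $U$, whichever nonzero polynomial $Q$ we take.

The normalized polynomials of degree at most $D$ form a compact set, on which the left side of (11) is continuous and positive. Its minimum $\kappa>0$ depends only on $n$ and the profile. Thus $\gamma\ge\kappa/C$. Parts (a) and (b) hold with any positive $\gamma_0<\min\{\kappa/C,\ \rho^2/(3b)\}$.

**Step 7: The explicit gap.** Let the gates be standard and the profile be (E). We estimate $K$ and $\kappa$.

A *Pfaffian chain* of length $r$ and degree $\alpha$ on $\mathbf R^N$ is a sequence of $r$ analytic functions with the following property: each first partial derivative of a member is a polynomial of degree at most $\alpha$ in the variables, that member, and its predecessors. Khovanskii's theorem states that $N$ polynomial equations of degree at most $\beta$ in the variables and the chain have at most

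$$2^{r(r-1)/2}\,\beta^N\,(N\beta+N\alpha+1)^r$$

nondegenerate solutions ([Khovanskii, 1991]; see [Lotz & Natarajan, 2026, Theorem 1.1]).

Each point counted in Step 5 yields a solution $(x_i,\zeta)$ of the $b+1$ equations consisting of (6) and $\zeta_j-f_j=t$. This solution is nondegenerate: the block $I+\mu B_{\zeta\zeta}$ of the Jacobian is invertible, and its Schur complement is $\partial\eta_j/\partial x_i\ne0$.

Fix the state, and replace each non-logistic gate by the affine function that it applies in this state. Then $e^{-\lambda_it_{ij}}$ and the outputs of the logistic gates form a Pfaffian chain on $\mathbf R^{b+1}$ of length at most $k+1$ and degree $O(k)$. After clearing denominators, which do not vanish at our solutions, the equations have degree $O(k)$. Summing over the at most $5^k$ states gives $K=2^{O(n^4)}$, and hence $C=2^{O(n^4)}$.

Next, in the translated coordinates $J_{ji}(u)=J_{ji}(0)\,e^{c\lambda_i(y_j-x_i)}$, with $J_{ji}(0)\ge c/(8a)$. Hence for normalized $Q$ of degree at most $D$,

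$$Q(J(u))=\sum_\nu A_\nu\, e^{\langle\omega_\nu,u\rangle}$$

is a sum of at most $M:=(D+1)^m=2^{O(n^4\log n)}$ terms. The coordinates of $\omega_\nu$, and the values $\langle\omega_\nu,u\rangle$ on $U$, have absolute value at most $D$. By the normalization we can fix $\nu$ with $|A_\nu|\ge M^{-1}(c/(8a))^D$.

For every $\nu'\ne\nu$ there is a coordinate $y_j$ in which $\omega_\nu$ and $\omega_{\nu'}$ differ by $c\sum_in_i\lambda_i$, with integers $|n_i|\le D$ that are not all zero. The number $2\sum_in_i\lambda_i$ is a nonzero algebraic integer of degree at most $a$, and its conjugates have modulus at most $2aD$. Its norm has modulus at least 1. So the difference has absolute value at least $\vartheta:=c\,(2aD)^{-a}$.

Let $\mathbf e$ be the unit vector of this coordinate, and let $t_0:=\rho/M$. The operator

$$F(u)\ \longmapsto\ F(u+t_0\mathbf e)-e^{t_0\langle\omega_{\nu'},\mathbf e\rangle}F(u)$$

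multiplies each exponential term by a constant. It annihilates the term $\nu'$. Since $t_0D\le1$, its factor for the term $\nu$ has absolute value at least $t_0\vartheta/3$.

Apply these operators to $Q(J(u))$ for all $\nu'\ne\nu$. Only the term $\nu$ survives. The result is also a linear combination of translates of $Q(J(u))$ by vectors in $[0,\rho]^{a+b}$, with coefficients whose absolute values sum to at most $4^M$. Integrating its absolute value over $(-\rho,0)^{a+b}$ gives

$$\frac{4^M}{\mathrm{vol}(U)}\int_U|Q(J(u))|\,du\ \ge\ 2^{-n}\,|A_\nu|\,e^{-D}\,(t_0\vartheta/3)^M .$$

Therefore $\log_2(C/\kappa)\le2^{O(n^4\log n)}$. For all sufficiently large $n$ it follows that $2^{-2^{n^5}}<\min\{\kappa/C,\ \rho^2/(3b)\}$, which proves (c). ∎
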